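# Best n-term approximants from wavelet and Gabor frames: smoothness thresholds and the arithmetic of the dilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a wavelet or Gabor frame can fail to have best $n$-term approximants. For finitely generated wavelet frames in $L^2(\mathbb R)$ with dilation $a>1$, failure is possible if and only if $a$ is irrational. For each irrational $a$ there is a nearly tight frame with two generators whose two-term combinations are dense in $L^2(\mathbb R)$. Failure is excluded if the generators have compact support, or a finite Sobolev smoothness depending only on $n$. If $a$ is irrational and $a^2$ is rational, the exact Sobolev threshold is $\lfloor n/2\rfloor$. If $a$ is transcendental, the threshold is at least $2n-4$. We also prove existence for locally finite orbits of smooth vectors under unitary Lie group representations whose matrix coefficients vanish at infinity. This covers all locally finite Gabor systems with Schwartz windows, although these need not be uniformly linearly independent.

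**Mathematics Subject Classification (2020).** Primary 41A46; Secondary 41A50, 42C15, 42C40.

**Keywords.** Nonlinear approximation, Existence of best approximants, Wavelet frames, Gabor frames, Smooth vectors.

## 1. Introduction

Bechler [1] proved that a Bessel dictionary has best $n$-term approximants if it has the *uniform linear independence* property (ULI). He also showed that, when ULI fails, a small perturbation of the dictionary destroys existence. That perturbation changes infinitely many elements separately, so it does not preserve wavelet or Gabor structure. This suggests a question: *can existence fail within these classes, and what must be required of the generators to prevent it?* We show that the answer involves both the smoothness of the generators and the arithmetic of the dilation. Our results also address the question raised in [1] of whether such frames have ULI.

The earlier existence results closest to ours assume some form of independence. Cohen, Dahmen and DeVore [5, Lemma 2.1] prove that the $n$-term combinations form a closed set under the restricted isometry property. Qu, Qian and Deng [16] treat continuous families of reproducing kernels, under linear independence and a boundary vanishing condition; see also [15]. Our positive results need no independence, no separation and no Bessel inequality.

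Several ingredients are familiar. Coalescing parameters produce derivatives, and are handled by divided differences, in the theory of $\gamma$-polynomials [2, 11]. The same effect makes sets of neural networks non-closed [14]. Our grouping of terms into clusters is a finite version of the profile decomposition [9], and the Baire argument in Section 4.2 is modelled on the construction of hypercyclic vectors. The main new step is to control cancellation inside a cluster whose members may satisfy arbitrary linear differential relations.

Section 2 fixes notation, Section 3 states the theorems and their corollaries, and Section 4 contains the proofs.

## 2. Preliminaries

Let $H$ be a separable complex Hilbert space and $\Phi$ a countable family in $H$. We write $\Sigma_n(\Phi)$ for the set of linear combinations of at most $n$ members of $\Phi$.

**Definition 2.1.** The family $\Phi$ *has best $n$-term approximants* if $\operatorname{dist}(x,\Sigma_n(\Phi))$ is attained for every $x\in H$. It has *ULI* if for each $m$ there is $\kappa_m>0$ such that $\|\sum_l c_l\phi_l\|\ge\kappa_m(\sum_l|c_l|^2)^{1/2}$ for all linearly independent $\phi_1,\dots,\phi_m\in\Phi$ and all scalars $c_l$.

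We use $\hat f(\xi)=\int f(x)e^{-ix\xi}\,dx$ and the Sobolev spaces $H^s=H^s(\mathbb R)$. For $a>1$ put $Df(x)=a^{1/2}f(ax)$ and $T_yf(x)=f(x-y)$, so that $D^jT_y=T_{a^{-j}y}D^j$.

**Definition 2.2.** The *wavelet system* generated by a finite set $\Psi\subset L^2(\mathbb R)\setminus\{0\}$ is
$$W_a(\Psi)=\{D^jT_k\psi:\ j,k\in\mathbb Z,\ \psi\in\Psi\}.$$
The *threshold* $s_n(a)$ is the infimum of those $s\ge0$ for which every frame $W_a(\Psi)$ with $\Psi\subset H^s$ has best $n$-term approximants.

**Example 2.3.** The system $W_a(\{\psi,D^{-1}\psi\})$ contains $T_k\psi$ and $T_{m/a}\psi$ for all $k,m\in\mathbb Z$. If $a$ is irrational, such pairs can be independent and arbitrarily close. So ULI fails, however regular $\psi$ is.

We need the following standard estimate (see [6, Section 3.3]).

**Proposition 2.4.** *If $\sigma>1$ and $|\hat\psi(\xi)|\le b|\xi|(1+|\xi|)^{-\sigma-1}$, then $W_a(\{\psi\})$ has Bessel bound $C(a,\sigma)b^2$.*

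*Proof.* Periodization and the Cauchy–Schwarz inequality give the Bessel bound $\sup_\xi\sum_j|\hat\psi(a^j\xi)|\cdot\sup_\xi\sum_m|\hat\psi(\xi+2\pi m)|$. $\square$

**Definition 2.5.** Let $\pi$ be a strongly continuous unitary representation of a second countable Lie group $G$ on $H$. It is a *$C_0$ representation* if $\langle\pi(y)g,h\rangle\to0$ as $y\to\infty$, for all $g,h\in H$. A vector $g$ is *smooth* if $y\mapsto\pi(y)g$ is $C^\infty$. A subset of $G$ is *locally finite* if it meets each compact set in a finite set.

The group $\{D^jT_y:j\in\mathbb Z,\ y\in\mathbb R\}$ acts on $L^2(\mathbb R)$ by a $C_0$ representation. Indeed, for continuous compactly supported $g,h$, the coefficient $\langle D^jT_yg,h\rangle$ is $O(a^{-|j|/2})$ uniformly in $y$, and it vanishes for fixed $j$ and large $|y|$. The Schrödinger representation of the reduced Heisenberg group on $L^2(\mathbb R^d)$ is also $C_0$, and its smooth vectors are the Schwartz functions.

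## 3. Formulation of results

Put $N_1=0$ and $N_n=(n-1)(n+1)^{n-2}$ for $n\ge2$. The first theorem assumes no frame property.

**Theorem 3.1.** *Let $a>1$ and $n\ge 2$. The system $W_a(\Psi)$ has best $n$-term approximants in each of the following cases:*

(a) *$a$ is rational;*

(b) *$a^2$ is rational and $\Psi\subset H^{\lfloor n/2\rfloor}$;*

(c) *$\Psi\subset H^{N_n}$;*

(d) *every $\psi\in\Psi$ has compact support;*

(e) *every $\hat\psi$, $\psi\in\Psi$, vanishes outside a set of finite measure.*

The second theorem shows that (a) and (b) are sharp. It also shows that the exponent in (c) must grow with $n$, and that no rate of decay can replace compact support in (d).

**Theorem 3.2.** *Let $a>1$ be irrational, $n\ge2$ and $s\ge0$. Assume that either*

(a) *$s<\lfloor n/2\rfloor$, or*

(b) *$n\ge3$, the numbers $1,a,\dots,a^{n-1}$ are linearly independent over $\mathbb Q$, and $s<2n-4$.*

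*Let $\eta>0$ and let $\omega:\mathbb R\to(0,\infty)$ be continuous. Then there is a set $\Psi\subset H^s$ of at most $n$ continuous functions with $|\psi|\le\omega$ such that $W_a(\Psi)$ is a frame with bounds satisfying $B/A<1+\eta$, and $\Sigma_n(W_a(\Psi))$ is dense in $L^2(\mathbb R)$.*

By Baire's theorem $\Sigma_n$ is meagre. For these frames, no function outside $\Sigma_n$ has a best $n$-term approximant.

The third theorem allows irregular index sets.

**Theorem 3.3.** *Let $\pi$ be a $C_0$ representation of a Lie group $G$, let $\Lambda\subset G$ be locally finite, and let $\Psi$ be a finite set of smooth vectors. Then $\{\pi(\lambda)g:\lambda\in\Lambda,\ g\in\Psi\}$ has best $n$-term approximants for every $n$.*

Theorems 3.1 and 3.2 give the following values and bounds.

**Corollary 3.4.** *Let $n\ge2$. If $a$ is rational, then $s_n(a)=0$. If $a$ is irrational, then $\lfloor n/2\rfloor\le s_n(a)\le N_n$; in particular $s_2(a)=1$. Moreover,*
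$$s_n(a)=\lfloor n/2\rfloor\quad\text{if }a\notin\mathbb Q,\ a^2\in\mathbb Q,\qquad\quad s_n(a)\ge2n-4\quad\text{if $a$ is transcendental}.$$

Thus for $n\ge3$ the threshold distinguishes between different irrational dilations.

**Corollary 3.5.** *For $a>1$ the following are equivalent:*

(i) *$a$ is rational;*

(ii) *every frame $W_a(\Psi)$ has ULI;*

(iii) *every frame $W_a(\Psi)$ has best $n$-term approximants for all $n$;*

(iv) *every frame $W_a(\Psi)$ has best two-term approximants.*

*Proof.* The implication (i)$\Rightarrow$(ii) is elementary and is checked in Section 4.1. Next, (ii)$\Rightarrow$(iii) is [1, Theorem 3.1], (iii)$\Rightarrow$(iv) is trivial, and (iv)$\Rightarrow$(i) follows from Theorem 3.2. $\square$

In general one cannot take $\eta=0$ in Theorem 3.2.

**Corollary 3.6.** *If $a^j$ is irrational for every $j\ge1$, then every tight frame $W_a(\Psi)$ has best $n$-term approximants for all $n\ge 2$.*

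*Proof.* For such $a$, the characterization of tight wavelet frames [3, 4] gives $\sum_\psi\hat\psi(\xi)\overline{\hat\psi(\xi+2\pi k)}=0$ a.e., for every integer $k\ne0$. So the vectors $(\hat\psi(\xi+2\pi k))_{\psi\in\Psi}$, $k\in\mathbb Z$, are pairwise orthogonal, and at most $\#\Psi$ of them are nonzero. Hence all $\hat\psi$ vanish outside a set of measure $2\pi\,\#\Psi$, and Theorem 3.1(e) applies. $\square$

**Corollary 3.7.** *Every Gabor system in $L^2(\mathbb R^d)$ with finitely many Schwartz windows and a locally finite set of time-frequency shifts has best $n$-term approximants for all $n$. Among these systems is a frame for $L^2(\mathbb R)$, with one window and a separated set of shifts, which fails ULI.*

*Proof.* The first assertion is a case of Theorem 3.3. For the second, write $\pi(z)$ for the time-frequency shift by $z\in\mathbb R^2$. By [7, Theorem 1.2], some nonzero Schwartz function $g$ has a finite linearly dependent family of distinct shifts. Let $\pi(z_1)g,\dots,\pi(z_m)g$ be a minimal one.

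Distinct translates of a nonzero $L^2$ function are independent. Hence, for small $t\ne0$, the set $Z_t=\{z_1,\dots,z_{m-1},z_m+(t,0)\}$ gives an independent family. Its lower Riesz bound tends to $0$ with $t$ and is unchanged when $Z_t$ is translated.

Take $t_\nu\to0$ and place translates of the sets $Z_{t_\nu}$ far apart. For small $\varepsilon$, extend their union to a maximal $\varepsilon$-separated set. This set is $\varepsilon$-dense, and every sufficiently dense separated set gives a frame with window $g$ [10]. The resulting frame fails ULI. $\square$

**Remark 3.8.** For $n\ge3$ we determine $s_n(a)$ exactly only when $a^2\in\mathbb Q$, and we do not claim that $N_n$ has the right order of growth. The frames in Theorem 3.2 have at least two generators. We leave open whether existence can fail with a single generator.

## 4. Proofs of theorems

We pass to subsequences without changing notation. Call $(F_\nu)$ *escaping* if each $F_\nu$ is a combination of at most $n$ members of $\Phi$, and each index of $\Phi$ is used for only finitely many $\nu$. The first lemma isolates part of the argument of [1].

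**Lemma 4.1.** *If every bounded escaping sequence has a weakly null subsequence, then $\Phi$ has best $n$-term approximants.*

*Proof.* Let $x_\nu\in\Sigma_n(\Phi)$ be a minimizing sequence for $x$. We may assume that $x_\nu\rightharpoonup\tilde x$. We may also assume that $x_\nu=y_\nu+z_\nu$, where $(z_\nu)$ is escaping and $y_\nu$ lies in the span $E$ of a fixed set of at most $n$ members of $\Phi$.

If $\|y_\nu\|\to\infty$ along a subsequence, then $z_\nu/\|y_\nu\|$ is bounded, so we may assume it is weakly null. Then the unit vectors $y_\nu/\|y_\nu\|\in E$ are weakly null, which is impossible. Hence $y_\nu$ and $z_\nu$ are bounded, $z_\nu\rightharpoonup0$ along a subsequence, and $\tilde x\in E$. By weak lower semicontinuity of the norm, $\tilde x$ is a best approximant. $\square$

Now let $\Phi=\{\pi(\lambda)g:\lambda\in\Lambda,\ g\in\Psi\}$, where $\pi$ is a $C_0$ representation, $\Lambda$ is locally finite and $\Psi$ is finite. A sequence in $\Sigma_n(\Phi)$ has a subsequence of the form
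$$F_\nu=\sum_lc_l^\nu\,\pi(\lambda_l^\nu)g_l,$$
with fixed $g_l\in\Psi$, in which every $(\lambda_l^\nu)^{-1}\lambda_{l'}^\nu$ either converges or tends to infinity. Convergence is an equivalence relation on the indices $l$. We call its classes *clusters*. For each cluster $\alpha$ fix one member $l$ and put $t_\alpha^\nu=\lambda_l^\nu$. Then
$$F_\nu=\sum_\alpha\pi(t_\alpha^\nu)F_\alpha^\nu,\qquad F_\alpha^\nu=\sum_{l\in\alpha}c_l^\nu\,\pi(y_l^\nu)g_l,\tag{4.1}$$
where each sequence $(y_l^\nu)_\nu$ converges and $(t_\alpha^\nu)^{-1}t_\beta^\nu\to\infty$ for $\alpha\ne\beta$. Discarding clusters if necessary, we assume all $F_\alpha^\nu\ne0$. If $(F_\nu)$ is escaping, then $t_\alpha^\nu\to\infty$ for every $\alpha$.

**Lemma 4.2.** *Suppose that $F_\alpha^\nu/\rho_\alpha^\nu\to u_\alpha\ne0$ in norm for every $\alpha$, where $\rho_\alpha^\nu>0$. Then $\|F_\nu\|^2\ge c\sum_\alpha(\rho_\alpha^\nu)^2$ for some $c>0$ and all large $\nu$. If $(F_\nu)$ is bounded and escaping, it is weakly null.*

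*Proof.* By the $C_0$ property, the Gram matrix of the vectors $\pi(t_\alpha^\nu)F_\alpha^\nu/\rho_\alpha^\nu$ tends to $\operatorname{diag}(\|u_\alpha\|^2)$. This gives the inequality. In the escaping case each of these vectors is weakly null, and the inequality bounds their coefficients $\rho_\alpha^\nu$. $\square$

The next lemma bounds the number of derivatives that cancellation within a cluster can cost. The bound does not depend on the relations among the functions involved.

**Lemma 4.3.** *Let $f_1,\dots,f_m\in L^2(\mathbb R)$ and $V=\sum_l|\hat f_l|$. Let $\delta_l^\nu\to0$ be real and let $U_\nu=\sum_lc_l^\nu T_{\delta_l^\nu}f_l\ne0$. Along a subsequence there are $\rho_\nu>0$ such that $\hat U_\nu/\rho_\nu$ converges a.e. to a function that does not vanish a.e., and*
$$|\hat U_\nu(\xi)|\le C\rho_\nu(1+|\xi|)^NV(\xi)\quad\text{a.e.},\tag{4.2}$$
*with $N=N_m$. If $\delta_l^\nu\in\{0,\delta^\nu\}$ for all $l$ and $\nu$, where $\delta^\nu\to0$, then one can take $N=\lfloor m/2\rfloor$.*

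*Proof.* **Step 1: normalization.** Fix $d\ge0$ and put $M=m(d+1)$. Let $t_0,\dots,t_{M-1}$ list each $\delta_l^\nu$ exactly $d+1$ times. Let $e_k^\nu(\xi)$ be the divided difference of $t\mapsto e^{-it\xi}$ at $t_0,\dots,t_k$. By the Hermite–Genocchi formula,
$$|e_k^\nu(\xi)|\le|\xi|^k/k!,\qquad e_k^\nu(\xi)\to(-i\xi)^k/k!\qquad(\xi\in\mathbb R),$$
and the $e_k^\nu$ are uniformly bounded on the complex unit disc. By Newton's interpolation formula, their span contains $\xi^qe^{-i\delta_l^\nu\xi}$ for all $l$ and all $q\le d$.

Let $G_\nu$ be nonzero row vectors of a fixed length with entries in this span. Write $G_\nu=\sum_kb_k^\nu e_k^\nu$ and put $\rho_\nu=\max_k|b_k^\nu|$. Along a subsequence,
$$G_\nu/\rho_\nu\to Q\ \text{ pointwise},\qquad|G_\nu(\xi)|\le C\rho_\nu(1+|\xi|)^{M-1},\tag{4.3}$$
where $Q$ is a nonzero row of polynomials of degree less than $M$.

**Step 2: elimination.** Let $v$ be the column $(\hat f_l)_l$ and $E_\nu(\xi)$ the row $(c_l^\nu e^{-i\delta_l^\nu\xi})_l$, so that $\hat U_\nu=E_\nu v$. A *reduction of size $r$ and degree $d$* is an identity $v=Pw$ a.e., where $P$ is an $m\times r$ matrix of polynomials of degree at most $d$, and $w$ is a measurable $\mathbb C^r$-valued function with
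$$|w(\xi)|\le C(1+|\xi|)^{-d}V(\xi).$$
We start from $P=I$, $w=v$, $r=m$, $d=0$.

Given a reduction, apply Step 1 to $G_\nu=E_\nu P$. These rows are nonzero because $\hat U_\nu=G_\nu w$. We obtain $\hat U_\nu/\rho_\nu\to Qw$ a.e. If $Qw$ does not vanish a.e., we stop.

Suppose that $Qw=0$ a.e. Then $r\ge2$, since otherwise $w=0$ and $U_\nu=0$. Divide $Q$ by the greatest common divisor of its entries, and let $q<M$ be the largest degree of the resulting entries.

For almost every $b\in\mathbb C^r$, the polynomial $Qb$ has degree $q$ and no real zero. Indeed, $Q(\xi)\ne0$ for real $\xi$, so the union of the hyperplanes $\ker Q(\xi)$ is a smooth image of a manifold of real dimension $2r-1$, and has measure zero. After a constant change of coordinates in $\mathbb C^r$, we may therefore assume that $|Q_r(\xi)|\ge c(1+|\xi|)^q$ on $\mathbb R$. Put
$$w'=\frac{(w_1,\dots,w_{r-1})^{T}}{Q_r},\qquad R=\begin{pmatrix}Q_rI_{r-1}\\-Q_1\ \cdots\ -Q_{r-1}\end{pmatrix}.$$
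Then $w=Rw'$. So $v=(PR)w'$ is a reduction of size $r-1$ and degree $d+q$, where $d+q+1\le(m+1)(d+1)$.

At most $m-1$ eliminations occur. In the first one $q=0$, because the entries of $E_\nu$, and hence those of $Q$, have constant modulus. Thus for $m\ge2$ the procedure stops with $d+1\le(m+1)^{m-2}$. Now (4.3) gives (4.2) with the exponent
$$M-1-d=(m-1)(d+1)\le N_m.$$

**Step 3: two nodes.** In the last case of the lemma, we may assume that $J=\{l:\delta_l^\nu\ne0\}$ does not depend on $\nu$. Translating $U_\nu$ by $-\delta^\nu$ changes neither $|\hat U_\nu|$ nor the limit. So we may also assume that $p=\#J\le m/2$.

Write $\delta=\delta^\nu$. For the final reduction of Step 2, each entry of $G_\nu/\rho_\nu$ has the form
$$g_\nu(\xi)=e^{-i\delta\xi}A_\nu(\xi)+B_\nu(\xi).$$
Here $A_\nu$ and $B_\nu$ are polynomials of degree at most $d$, and $A_\nu$ lies in a fixed space $\mathcal A$ of dimension at most $p$. By Step 1, the Taylor coefficients of $g_\nu$ at $0$ are uniformly bounded. It suffices to show that
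$$|g_\nu(\xi)|\le C(1+|\xi|)^{d+p}.\tag{4.4}$$
This is clear for $p=0$, so let $p\ge1$.

Put $z=-i\delta\xi$ and $\tilde A_\nu(z)=A_\nu(\xi)$. Let $\sigma_\nu$ be the largest modulus of a coefficient of $\tilde A_\nu$. We claim that $\sigma_\nu=O(|\delta|^{-d-p})$.

If not, we may assume that $\sigma_\nu|\delta|^{d+p}\to\infty$ and $\tilde A_\nu/\sigma_\nu\to A\ne0$. Choose a basis of $\mathcal A$ consisting of monic polynomials of distinct degrees $k_1,\dots,k_{p'}\le d$, where $p'\le p$. Written in the variable $z$ and made monic again, these polynomials converge to the monomials $z^{k_l}$. Hence $A=\sum_{l\le p'}A^{(l)}z^{k_l}$ for some scalars $A^{(l)}$.

For $d<k\le d+p$, the coefficient of $z^k$ in $e^z\tilde A_\nu(z)$ is $(-i\delta)^{-k}$ times a Taylor coefficient of $g_\nu$. It is therefore $o(\sigma_\nu)$. With $y_l=d-k_l$, we obtain
$$\sum_{l\le p'}\frac{A^{(l)}}{(y_l+j)!}=0,\qquad j=1,\dots,p'.$$
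The quotient $(y+p')!/(y+j)!$ is a monic polynomial in $y$ of degree $p'-j$. So the determinant of this system is a nonzero multiple of the Vandermonde determinant of the distinct numbers $y_l$. Thus $A=0$, a contradiction. This proves the claim.

The Taylor polynomial of $g_\nu$ of degree $d+p-1$ has bounded coefficients. For real $\xi$ the number $z$ is imaginary, so the remainder is at most $C\sigma_\nu|z|^{d+p}\le C'|\xi|^{d+p}$. This proves (4.4). $\square$

For a general group we replace elimination by a division theorem. We use three published results.

- Analytic vectors of a unitary representation are dense (Nelson [13]).
- The ring of germs of complex-valued real analytic functions along a compact cube is Noetherian (Frisch [8]).
- If $O\subset\mathbb R^N$ is open, a $C^\infty(O)$-submodule of $C^\infty(O)^m$ generated by finitely many real analytic maps is closed (Malgrange [12, Chapter VI]; see also [17, Chapter VI]).

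**Lemma 4.4.** *Let $g_1,\dots,g_m$ be smooth vectors and let $y^\nu\to y$ in $G^m$. Every bounded sequence $U_\nu=\sum_lc_l^\nu\pi(y_l^\nu)g_l$ has a norm convergent subsequence.*

*Proof.* In an analytic chart of $G^m$, let $K$ be a compact cube whose interior $O$ contains $y$. For $h\in H$ put
$$\Gamma_h(z)=\big(\langle\pi(z_l)g_l,h\rangle\big)_{l=1}^m.$$
The derivatives of $z\mapsto\pi(z_l)g_l$ of any fixed order, taken at points of $K$, form a compact subset of $H$. Consequently,
$$w_\nu\rightharpoonup0\quad\Longrightarrow\quad\Gamma_{w_\nu}\to0\ \text{ in }C^\infty(O)^m.\tag{4.5}$$

If $h$ is an analytic vector, then $\Gamma_h$ is real analytic, since $\langle\pi(z_l)g_l,h\rangle=\langle g_l,\pi(z_l^{-1})h\rangle$. By Frisch's theorem there are analytic vectors $h_1,\dots,h_r$ such that every such $\Gamma_h$ lies in the range of
$$S:C^\infty(O)^r\to C^\infty(O)^m,\qquad Sb=\sum_kb_k\Gamma_{h_k}.$$
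This range is closed by Malgrange's theorem. By Nelson's theorem and (4.5), it contains $\Gamma_h$ for every $h\in H$.

Assume that $U_\nu\rightharpoonup U$ and put $w_\nu=U_\nu-U$. By (4.5) and the open mapping theorem for Fréchet spaces, $\Gamma_{w_\nu}=Sb^\nu$ with $b^\nu\to0$ in $C^\infty(O)^r$. Evaluate this identity at $y^\nu$, multiply its $l$-th component by $c_l^\nu$, and sum over $l$:
$$\langle U_\nu,w_\nu\rangle=\sum_kb_k^\nu(y^\nu)\,\langle U_\nu,h_k\rangle\longrightarrow0.$$
Hence $\|w_\nu\|^2=\langle U_\nu,w_\nu\rangle-\langle U,w_\nu\rangle\to0$. $\square$

### 4.1. Proof of Theorem 3.1

We first describe the clusters of a sequence in $\Sigma_n(W_a(\Psi))$. Suppose $t_\alpha^\nu=D^jT_k$, and let $D^{j_l}T_{k_l}\psi_l$ be a term of the cluster $\alpha$. These integers depend on $\nu$. With $p_l=j_l-j$ we have
$$(D^jT_k)^{-1}D^{j_l}T_{k_l}=T_{a^{-p_l}k_l-k}\,D^{p_l}.$$
We may assume that $p_l$ is constant and that $a^{-p_l}k_l-k=y_l+\delta_l^\nu$, with $y_l$ fixed and $\delta_l^\nu\to0$. Thus
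$$F_\alpha^\nu=\sum_{l\in\alpha}c_l^\nu T_{\delta_l^\nu}f_l,\qquad f_l=T_{y_l}D^{p_l}\psi_l.\tag{4.6}$$
The member that defines $t_\alpha^\nu$ has $p_l=0$ and $\delta_l^\nu=0$.

If $a^{p_l-p_{l'}}$ is rational, then $\delta_l^\nu-\delta_{l'}^\nu$ lies in a fixed coset of the discrete group $a^{-p_l}\mathbb Z+a^{-p_{l'}}\mathbb Z$. Since it tends to $0$, we get
$$a^{p_l-p_{l'}}\in\mathbb Q\quad\Longrightarrow\quad\delta_l^\nu=\delta_{l'}^\nu\ \text{ for large }\nu.\tag{4.7}$$

By Lemma 4.1, it suffices to find a weakly null subsequence of each bounded escaping sequence $(F_\nu)$.

**Case (a).** By (4.7), all $\delta_l^\nu$ vanish for large $\nu$. So $F_\alpha^\nu$ lies in a fixed finite-dimensional space, and Lemma 4.2 applies with $\rho_\alpha^\nu=\|F_\alpha^\nu\|$.

This also proves ULI for rational $a$. If ULI failed, there would be sums $F_\nu\to0$ of a fixed number of independent terms, with coefficient vectors of norm $1$. The $f_l$ in each cluster would then be independent, so $\|F_\alpha^\nu\|^2\ge c\sum_{l\in\alpha}|c_l^\nu|^2$. This contradicts the inequality in Lemma 4.2.

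**Cases (b) and (c).** In case (b), (4.7) shows that $\delta_l^\nu=0$ for even $p_l$, and that $\delta_l^\nu$ has one common value for odd $p_l$. Hence in both cases Lemma 4.3 applies to (4.6), with a majorant $(1+|\xi|)^NV$ in $L^2$. By dominated convergence, $F_\alpha^\nu/\rho_\alpha^\nu$ tends in $L^2$ to a nonzero function. Lemma 4.2 finishes the proof.

In the remaining cases we use a consequence of the Cauchy–Schwarz inequality: a bounded sequence in $L^2[-R,R]$ is weakly null if the measures of the sets where its terms are nonzero tend to $0$.

**Case (d).** Write $t_\alpha^\nu=D^{j_\alpha}T_{k_\alpha}$. We may assume that each $k_\alpha$ is either bounded, in which case we call $\alpha$ *tame*, or satisfies $|k_\alpha|\to\infty$. Write $F_\nu=Y_\nu+Z_\nu$, where $Y_\nu$ is the contribution of the tame clusters to (4.1).

In a tame cluster, $a^{-p_l}k_l-k_\alpha$ takes finitely many values, so $\delta_l^\nu=0$ for large $\nu$. Hence we may assume that $F_\alpha^\nu/\rho_\alpha^\nu\to u_\alpha\ne0$ for tame $\alpha$, where $\rho_\alpha^\nu=\|F_\alpha^\nu\|$.

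All $F_\beta^\nu$ are supported in a fixed bounded interval $I$. Let $(j,k)$ be any sequence of pairs of integers with $k$ bounded, and let $\beta$ be a cluster that is not tame. The function $(D^jT_k)^{-1}\pi(t_\beta^\nu)F_\beta^\nu$ is supported in the interval $a^{j-j_\beta}(I+k_\beta)-k$. If this interval meets $[-R,R]$, its length is $O(1/|k_\beta|)$. It follows that
$$(D^jT_k)^{-1}Z_\nu/\rho_\nu\rightharpoonup0\quad\text{whenever }\rho_\nu>0\text{ and }Z_\nu/\rho_\nu\text{ is bounded}.\tag{4.8}$$

Suppose that the largest of the tame $\rho_\alpha^\nu$ tends to infinity along a subsequence. We may assume it is attained at a fixed $\alpha$. Then $F_\nu/\rho_\alpha^\nu\to0$ and $Y_\nu/\rho_\alpha^\nu$ is bounded, so $Z_\nu/\rho_\alpha^\nu$ is bounded too. By (4.8) and the $C_0$ property,
$$\pi(t_\alpha^\nu)^{-1}F_\nu/\rho_\alpha^\nu\rightharpoonup u_\alpha\ne0,$$
a contradiction.

So the tame $\rho_\alpha^\nu$ are bounded, and $Y_\nu\rightharpoonup0$. Then $Z_\nu$ is bounded, and (4.8) with $j=k=0$ gives $Z_\nu\rightharpoonup0$.

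**Case (e).** Take $\rho_\alpha^\nu$ from Lemma 4.3 and put $u_\alpha^\nu=F_\alpha^\nu/\rho_\alpha^\nu$. The functions $\hat u_\alpha^\nu$ converge in $L^2_{\rm loc}$ to a nonzero limit. They have a common majorant in $L^2_{\rm loc}$, which vanishes outside a set of finite measure.

Let $D^pT_y$ tend to infinity in the group. The Fourier transform of $D^pT_yu_\alpha^\nu$ is
$$a^{-p/2}e^{-iya^{-p}\xi}\,\hat u_\alpha^\nu(a^{-p}\xi).$$
Along a subsequence, one of the following holds.

- $p\to+\infty$. Then this function tends to $0$ in $L^2_{\rm loc}$.
- $p$ is constant and $|y|\to\infty$. Then it is weakly null in each $L^2[-R,R]$, by the Riemann–Lebesgue lemma.
- $p\to-\infty$. Then it vanishes outside a set whose measure tends to $0$.

Consider a finite combination of such functions with bounded coefficients. If it is bounded in $L^2[-R,R]$, then so is the sum of its terms of the third kind. The whole combination is then weakly null in $L^2[-R,R]$.

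Suppose that $\max_\beta\rho_\beta^\nu=\rho_\alpha^\nu\to\infty$ along a subsequence. The Fourier transform of $\pi(t_\alpha^\nu)^{-1}F_\nu/\rho_\alpha^\nu-u_\alpha^\nu$ is a combination of the above kind. Yet it converges in $L^2_{\rm loc}$ to a nonzero function, a contradiction. So all $\rho_\alpha^\nu$ are bounded. Then $\hat F_\nu$ is itself such a combination and is bounded in $L^2$. Hence $F_\nu\rightharpoonup0$. $\square$

### 4.2. Proof of Theorem 3.2

**Step 1: a differentiation formula.** We choose real nodes $x_0,\dots,x_{r-1}$, integers $0\le K<M$, and a functional
$$\ell(g)=\sum_{l=1}^{n'}c_l\,g^{(k_l)}(x_{j_l}),\qquad n'\le n,\quad k_l\le K,\quad j_1=k_1=0,$$
which annihilates the polynomials of degree less than $M$ and satisfies $\ell(x^M)=M!$.

In case (a), put $p=\lfloor n/2\rfloor$, $r=2$, $x_0=0$ and $x_1=1$. Let $\ell$ be $(2p-1)!$ times the divided difference in which each node has multiplicity $p$. Then $K=p-1$ and $M=2p-1$.

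In case (b), put $r=n$, $x_0=-1$ and $x_1=1$. Let $x_2,\dots,x_{n-1}$ be the nodes of the Gauss–Legendre rule with $n-2$ points, and let $\mu_j$ be its weights. Take for $\ell$ a suitable multiple of
$$g(1)-g(-1)-\sum_{j=2}^{n-1}\mu_jg'(x_j).$$
The rule has degree of exactness precisely $2n-5$, so $K=1$ and $M=2n-3$.

In both cases $s<M-K$, and $1,a,\dots,a^{r-1}$ are linearly independent over $\mathbb Q$. By Taylor's formula, for $g\in C_c^\infty$,
$$\varepsilon^{-M}\sum_lc_l\,\varepsilon^{k_l}\,T_{-\varepsilon x_{j_l}}g^{(k_l)}\longrightarrow g^{(M)}\quad\text{in }L^2\text{ as }\varepsilon\to0.\tag{4.9}$$

**Step 2: a space of generators.** Choose $\gamma$ and $\kappa$ with
$$K+\max(1,s+\tfrac12)<\gamma<M+\tfrac12,\qquad\gamma-1<\kappa<M-\tfrac12.$$
In particular $\kappa>K$. Let $\Omega(y)$ be the maximum of $1/\omega(a^j(y+\theta))$ over $0\le j<r$ and $0\le\theta\le1$. Define
$$\|f\|_0=\operatorname*{ess\,sup}_\xi\frac{(1+|\xi|)^{\gamma+1}}{|\xi|}\,|\hat f(\xi)|,\qquad\|f\|_X=\|f\|_0+\max_{k\le K}\sup_y\Omega(y)|f^{(k)}(y)|.$$
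The functions $f\in L^2$ with $\|f\|_X<\infty$ form a Banach space of $C^K$ functions. Let $X$ be the closure in it of $X_0=\{f\in C_c^\infty:\int f=0\}$.

For $(f,\theta)\in X\times(0,1)^r$ put
$$\psi_l=D^{-j_l}T_{\theta_{j_l}}f^{(k_l)},\qquad l=1,\dots,n'.$$
Write $\Sigma_n(f,\theta)$ for the set of $n$-term combinations from the wavelet system with these generators. Each $\psi_l$ is continuous and satisfies
$$|\psi_l|\le\|f\|_X\,\omega,\qquad|\hat\psi_l(\xi)|\le C\|f\|_0\,|\xi|(1+|\xi|)^{K-\gamma-1}.\tag{4.10}$$
In particular $\psi_l\in H^s$. Also, $\psi_l$ depends continuously on $(f,\theta)$ as an element of $L^2$.

**Step 3: $\Sigma_n(f,\theta)$ is dense for a residual set of pairs.** The functions $u=w^{(M)}$ with $w\in X_0$ are dense in $L^2$, because a function orthogonal to all of them is a polynomial. Fix such a $u$ and an integer $q\ge1$. The set
$$O_{u,q}=\{(f,\theta):\operatorname{dist}(u,\Sigma_n(f,\theta))<1/q\}$$
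is open. We show that it is dense.

By Kronecker's theorem, the vectors $\theta$ of the form
$$\theta_j=t-m_ja^{-j},\qquad t\in\mathbb R,\quad m_j\in\mathbb Z,\quad0\le j<r,$$
are dense in $\mathbb R^r$. It therefore suffices to approximate a pair $(f,\theta)$ with $f\in X_0$ and $\theta\in(0,1)^r$ of this form.

For $J\in\mathbb N$ put $h_J(x)=a^{-\kappa J}w(a^J(x+t))$ and $f_J=f+h_J\in X_0$. The $h_J$ are supported in a fixed bounded set, and
$$\max_{k\le K}\|h_J^{(k)}\|_\infty=O(a^{(K-\kappa)J}),\qquad\|h_J\|_0\le a^{(\gamma-1-\kappa)J}\|w\|_0.$$
Hence $f_J\to f$ in $X$. On the other hand, with $b_J=a^{(M-\kappa-1/2)J}\to\infty$, we have $T_th_J^{(M)}=b_JD^Ju$. Therefore
$$b_J^{-1}D^{-J}T_tf_J^{(M)}=u+b_J^{-1}D^{-J}T_tf^{(M)}\longrightarrow u\quad\text{in }L^2.\tag{4.11}$$

Put $\theta_j^\varepsilon=\theta_j-\varepsilon x_j$. The wavelet system of the pair $(f_J,\theta^\varepsilon)$ contains the functions
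$$D^{j_l}T_{m_{j_l}}\psi_l=T_{t-\varepsilon x_{j_l}}f_J^{(k_l)},\qquad l=1,\dots,n'.$$
By (4.9), the distance from $T_tf_J^{(M)}$ to $\Sigma_n(f_J,\theta^\varepsilon)$ tends to $0$ with $\varepsilon$. The set $\Sigma_n$ is invariant under $D^{\pm1}$ and under scalar multiplication. So (4.11) shows that $(f_J,\theta^\varepsilon)\in O_{u,q}$ if $J$ is large and then $\varepsilon$ is small. Thus $O_{u,q}$ is dense.

Now intersect the sets $O_{u,q}$ over all $q$ and over a countable dense set of functions $u$, and apply Baire's theorem.

**Step 4: the frame property.** Choose $\varphi$ with $\hat\varphi\in C_c^\infty((-\pi,\pi)\setminus\{0\})$ and $\sum_j|\hat\varphi(a^j\xi)|^2=1$ for $\xi\ne0$. For every real $y$, the system $W_a(\{T_y\varphi\})$ is a Parseval frame.

The function $\varphi$ is the derivative of a Schwartz function, so it is a $\|\cdot\|_0$-limit of elements of $X_0$. Hence $\{f\in X:\|f-\varphi\|_0<\tau\}$ is open and nonempty for each $\tau>0$. By Step 3 we can choose $f$ in this set, and $\theta\in(0,1)^r$, such that $\Sigma_n(f,\theta)$ is dense.

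We have $\psi_1=T_{\theta_0}f$. By Proposition 2.4 applied to $T_{\theta_0}(f-\varphi)$, for small $\tau$ the system $W_a(\{\psi_1\})$ is a frame with bounds $(1\pm C\tau)^2$. By (4.10) and Proposition 2.4, the other generators give Bessel systems.

Take $\tau$ small and multiply $\psi_2,\dots,\psi_{n'}$ by a small positive constant. This gives a frame with $B/A<1+\eta$. Finally, multiply all generators by one small positive constant, so that $|\psi_l|\le\omega$. Neither rescaling changes $\Sigma_n$. $\square$

### 4.3. Proof of Theorem 3.3

Decompose a bounded escaping sequence as in (4.1). By Lemma 4.4, we may assume that each $F_\alpha^\nu/\|F_\alpha^\nu\|$ converges in norm to a unit vector. Lemma 4.2 shows that this subsequence of $(F_\nu)$ is weakly null. Lemma 4.1 completes the proof. $\square$
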